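# Greedy Probabilistic Regression Trees Grown to Saturation Are Minimax Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic regression (PR) tree is a regression tree convolved with a kernel and grown one split at a time by least squares. Its consistency is known only under the assumption that its leaves shrink, and no optimal rate is known. We show that, for the Gaussian kernel, no assumption on the leaves is needed once the algorithm skips numerically collinear splits and stops when no other split is left. A tree that is saturated in this sense approximately spans all low-frequency functions, whatever the order and position of its splits. As a result, one greedy tree, computed in polynomial time and tuned by validation, attains the minimax rate over anisotropic Sobolev balls of every smoothness. There is no logarithmic loss when the design density is bounded above and below. For an arbitrary design, the tree is consistent at a fixed bandwidth, and with a tuned bandwidth it attains the rate of the intrinsic dimension up to logarithms. Forests and boosted trees inherit these bounds.

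## 1 Introduction

Regression trees [4] are grown greedily and predict a constant on each leaf. The first feature makes them cheap to compute, but it can leave an interaction undetected. The second prevents them from exploiting more than one derivative of the regression function.

Soft trees [14], smooth transition trees [21] and probabilistic regression (PR) trees [2] address the second limitation by smoothing the leaves. A PR tree convolves the indicator of each leaf with a kernel and refits all the weights after each split. Alkhoury et al. [3] study its bagging, boosting and Bayesian versions. Their consistency theorems for trees and forests concern Sobolev smoothness between 1 and 2, give no rate, and assume that the diameters of the leaves tend to zero. That assumption is a property of the output of the algorithm, and it is not derived from the splitting rule.

The theory of standard trees has a similar gap. Guarantees for greedy growth rest on additivity [15, 22] or on sufficient impurity decrease [6, 28], and some restriction is unavoidable in high dimension [24]. Rates that are minimax, or nearly so, over whole smoothness classes have been obtained by giving up greedy growth. They are known for Mondrian partitions, which ignore the data [5, 19], for globally optimal trees [29], and for the posterior of soft BART [18]. Balanced forests with polynomial leaves [30] reach the minimax exponent when their splits are forced to be medians.

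In this paper, we keep the one-step least-squares search of PR trees and change the rule that ends it. A split is skipped if its new column is numerically a combination of the current columns, and growth stops when every split is skipped. We call such a tree *saturated*. We prove the following.

- A saturated tree approximately spans all frequencies up to a constant fraction of the resolution of the kernel (Theorem 1).
- It attains the rate $n^{-2s/(2s+p)}$ for every $s>0$, as well as the anisotropic version of this rate, adaptively and with no logarithmic factor (Theorems 2 and 3).
- It is consistent for every design and every bounded regression function, and it adapts to the dimension of the support (Theorem 4).

No direction is imposed on the splits, no balance is required, and there is no lookahead. To our knowledge, these are the first minimax guarantees over full multivariate smoothness classes for a tree grown in this way.

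Several ingredients are borrowed. The collinearity test is a ridge version of the approximate linear dependence test of [9]. Restricting a greedy search to sufficiently independent candidates appears in [27], and counting steps with a determinant is the elliptical potential argument [1]. Rates for Gaussian kernel methods are known for shrinking bandwidths [8, 11] and for fixed ones [16, 17]. In those kernel methods the whole dictionary is available from the start, so its richness is not in question. A tree can only use the children of its current leaves, and it cannot undo a split. Our main contribution is to show that exhausting these few moves is enough.

Section 2 describes the algorithm and states the results for one tree. Section 3 treats bagging and boosting, and Section 4 concludes. The main proofs are in the appendices.

## 2 Probabilistic regression trees

### 2.1 Model

The dimension $p$ is fixed and $Q=[0,1]^p$. We observe $n$ independent copies $(\mathbf x^{(i)},y^{(i)})$ of a pair $(\mathbf X,Y)$.

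**Assumption 1.** $\mathbf X$ has a law $\mu$ on $Q$, and $Y=f(\mathbf X)+\varepsilon$, where $|f|\le B$ and $\varepsilon\sim\mathcal N(0,\tilde\sigma^2)$ is independent of $\mathbf X$.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\Phi$ the standard normal distribution function. For a bandwidth $\boldsymbol\sigma\in(0,1]^p$ and a bounded function $g$ on $\mathbb R^p$, set
$$Sg(\mathbf x)=\int_{\mathbb R^p}g(\mathbf u)\prod_{j=1}^p\phi_{\sigma_j}(u_j-x_j)\,d\mathbf u,\qquad \Psi_R=S\mathbf 1_R .$$
A tree $T$ is a partition of $\mathbb R^p$ into $K$ rectangles, obtained by successive axis-aligned splits. We identify a weight vector $\gamma=(\gamma_R)_{R\in T}$ with the step function $\sum_R\gamma_R\mathbf 1_R$, and $\|\gamma\|_1$, $\|\gamma\|_2$ denote its norms as a vector. The associated PR tree is
$$S\gamma=\sum_{R\in T}\gamma_R\Psi_R .$$
This is the model of [2, 3], with the Gaussian kernel used in the experiments of [3].

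### 2.2 Estimation and algorithm

Write $\langle v,w\rangle_n=n^{-1}\sum_iv(\mathbf x^{(i)})w(\mathbf x^{(i)})$ and $\|v\|_n^2=\langle v,\bar v\rangle_n$. We use the same notation for vectors indexed by the sample, such as the response vector $y$. Fix a tolerance $\lambda=e^{-\Lambda}$ with $\Lambda\ge4$, and define the norm
$$|v|_T^2=\min_\gamma\left\{\|\gamma\|_2^2+\lambda^{-1}\|v-S\gamma\|_n^2\right\}.\tag{1}$$
The weights are complex when $v$ is complex.

The fitted tree is $\hat f_T=S\hat\gamma$, where $\hat\gamma$ is the minimizer in (1) for $v=y$. With $P_{iR}=\Psi_R(\mathbf x^{(i)})$, this gives $\hat\gamma=(P^\top P+n\lambda I)^{-1}P^\top y$. The quantity $\lambda|y|_T^2$ is the least-squares criterion of [3] with a ridge term, and $\lambda$ will be at most a large negative power of $n$.

Set $\kappa_j=\sigma_j\sqrt\Lambda$ and $W_j=[-2\kappa_j,1+2\kappa_j]$. For a leaf $R$ with $j$th side $I$, let $J=\bar I\cap W_j$. If $J$ has positive length, divide it into $4\lceil\Lambda\rceil^2\lceil4+1/\kappa_j\rceil$ equal intervals. Their midpoints are the *candidate* thresholds for $(R,j)$. Any further thresholds may be added, such as the midpoints between observations used in [3].

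A candidate split of $R$ into $R^-$ and $R^+$ is *admissible* if
$$|\Psi_{R^-}-\Psi_{R^+}|_T\ge3 .\tag{2}$$
A split is thus rejected only when the current leaves reproduce its contrast to accuracy $3\sqrt\lambda$, using weights of norm less than 3. A tree is *saturated* if it has no admissible candidate split.

> **Algorithm 1: PR tree grown to saturation**
>
> **Input:** the sample, a bandwidth $\boldsymbol\sigma$ and a tolerance $\lambda$.
>
> 1. Set $T=\{\mathbb R^p\}$.
> 2. While $T$ is not saturated, perform the admissible candidate split whose resulting tree $T'$ minimizes $\lambda|y|_{T'}^2$.
>
> **Return:** $\hat f_T$.

This differs from the algorithm of [3] in three ways. A very small ridge replaces the pseudo-inverse, the set of thresholds is enlarged, and the test (2) filters the splits and ends the growth. The next example shows what the criterion alone can do.

**Example.** Let $\mu$ be uniform on $[0,1]^3$ and $f=|x_1-\frac12|+(x_2-\frac12)(x_3-\frac12)$. Run the population version of the algorithm with no ridge and no test. As long as only $x_1$ has been split, the residual is $r(x_1)+(x_2-\frac12)(x_3-\frac12)$, with $r$ orthogonal to the smoothed leaves. Every split on $x_2$ or $x_3$ then has zero gain. Some split on $x_1$ has positive gain. Otherwise $r$ would be orthogonal to every $\Phi((t-x_1)/\sigma_1)$, hence zero, which is impossible because the fit is analytic. The algorithm therefore splits $x_1$ forever. Its leaves do not shrink, and its risk stays above $1/144$.

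The size of the tree is governed by the *resolutions*
$$N_j=\frac{\Lambda}{\log(1+\kappa_j)},\qquad N=\prod_{j=1}^pN_j .$$
We always have $N_j\ge\Lambda/\kappa_j=\sqrt\Lambda/\sigma_j$, and the two sides are comparable when $\kappa_j\le1$.

**Proposition 1.** *For every sample, Algorithm 1 stops with at most $\Lambda\min(2n,CN)$ leaves, where $C$ depends only on $p$.*

The number of arithmetic operations and evaluations of $\Phi$ is therefore polynomial in $n$, $\Lambda$ and $\max_j1/\sigma_j$.

### 2.3 Minimax rates

**Notations.** We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, $\|\cdot\|_Q$ for the supremum norm on $Q$, and $e_{\boldsymbol\omega}(\mathbf x)=e^{i\boldsymbol\omega\cdot\mathbf x}$. The function $[g]$ is $g$ clipped to $[-\log n,\log n]$. For $\mathbf s\in(0,\infty)^p$, let $H^{\mathbf s}(B)$ be the set of functions bounded by $B$ on $Q$ that have a real extension $F$ satisfying
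$$\int_{\mathbb R^p}\Big(1+\sum_j|\omega_j|^{2s_j}\Big)|\mathcal FF(\boldsymbol\omega)|^2d\boldsymbol\omega\le B^2,$$
where $\mathcal F$ is the Fourier transform. Define $\bar s$ by $p/\bar s=\sum_j1/s_j$. The classical minimax rate for this class is $n^{-2\bar s/(2\bar s+p)}$; see [23], and [12, 13] for the anisotropic exponent. Constants $C$, and the meaning of "$n$ large", may depend on $p$, $B$, $\tilde\sigma$, the smoothness and the constant $b$ below.

**Assumption 2.** $\mu$ has a density on $Q$ with values in $[1/b,b]$.

The last assumption only concerns the tuning parameters. It involves a constant $A=A(p)\ge72$, defined in Appendix B.

**Assumption 3.** $\min(\Lambda,N_1,\dots,N_p)\ge A\log n$ and $\Lambda^pN\le n/\log^2n$.

By Proposition 1, the output of Algorithm 1 then has at most $n$ leaves for $n$ large. Our central result describes the span of any such tree.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $n$ is large. There are a constant $c=c(p)>0$ and an event $\mathcal E$ of probability at least $1-n^{-2}$, depending only on the design points, on which the following holds. For every saturated tree $T$ with at most $n$ leaves, and every $\boldsymbol\omega$ with $|\omega_j|\le cN_j$ for all $j$, there is $\gamma\in\mathbb C^T$ such that*
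$$\|S\gamma-e_{\boldsymbol\omega}\|_Q\le n^{-2},\qquad\|\gamma\|_1\le\lambda^{-1/4}.$$

The idea is as follows. Saturation says that, after smoothing, a step function on $T$ multiplied by a function of one coordinate is again nearly a step function on $T$. Starting from the constant 1, we would like to multiply by $e^{i\omega_1u_1},\dots,e^{i\omega_pu_p}$ in turn. The obstacle is that smoothing does not commute with multiplication. For the Gaussian kernel, however, multiplying by $e^{i\omega u}$ before smoothing amounts to an imaginary translation after smoothing. Such a translation turns a small error into a fixed power of that error, and only $p$ translations are needed.

**Theorem 2.** *Under Assumptions 1–3, for $n$ large, the output of Algorithm 1 satisfies*
$$\sup_{f\in H^{\mathbf s}(B)}\mathbb E\big\|[\hat f_T]-f\big\|_\mu^2\le C\Big(\sum_{j=1}^pN_j^{-2s_j}+\frac Nn\Big).\tag{3}$$
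*In each of the following cases, Assumption 3 holds for $n$ large and the bound is $O(n^{-2\bar s/(2\bar s+p)})$.*

1. *$\mathbf s$ is arbitrary, $\lambda=n^{-A}$ and $\sigma_j\asymp\sqrt{\log n}\;n^{-\bar s/(s_j(2\bar s+p))}$. The tree then has $O(n^{p/(2\bar s+p)}\log n)$ leaves.*
2. *$\boldsymbol\sigma$ is fixed, all the $s_j$ equal some $s>p/2$, and $\Lambda=n^{1/(2s+p)}\log n$.*

In [3] the bandwidth is chosen on a validation set. That choice makes the procedure adaptive.

**Theorem 3.** *Let $\lambda=n^{-A}$, and run Algorithm 1 for each $\boldsymbol\sigma\in\{2^{-k}:0\le k\le\log_2n\}^p$. Let $\mathcal G$ contain the clipped fits of all the trees met during these runs. Let $\tilde f\in\mathcal G$ minimize the squared error on an independent sample of size $n$. Under Assumption 1, for $n$ large,*
$$\mathbb E\|\tilde f-f\|_\mu^2\le2\,\mathbb E\min_{g\in\mathcal G}\|g-f\|_\mu^2+C\,\frac{\log^3n}n .\tag{4}$$
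*If Assumption 2 also holds, then for every $\mathbf s\in(0,\infty)^p$ and every $B$,*
$$\sup_{f\in H^{\mathbf s}(B)}\mathbb E\|\tilde f-f\|_\mu^2=O\big(n^{-2\bar s/(2\bar s+p)}\big).$$

The procedure takes polynomial time and requires no knowledge of $\mathbf s$, $B$, $b$ or $\tilde\sigma$.

The two parts of Algorithm 1 have separate roles. Saturation gives the worst-case guarantee, and our proofs apply to any rule for choosing among admissible splits, even one that depends on the responses. The greedy criterion determines the small trees met along the way. By (4), the procedure keeps their advantage whenever one of them is better.

### 2.4 Consistency for an arbitrary design

Assumption 2 excludes discrete covariates and covariates that lie on a manifold. With a smaller tolerance, a deterministic substitute for Theorem 1 covers these cases.

**Proposition 2.** *Let $\Lambda=(\log n)^{2^p+1}$, $\boldsymbol\sigma\in[1/n,1]^p$, $k>0$ and $n\ge n_0(p,k)$. For every sample and every saturated tree $T$ with at most $n^2$ leaves,*
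$$|\langle y-\hat f_T,e_{\boldsymbol\omega}\rangle_n|\le n^{-k}\|y\|_n\qquad\text{whenever }|\omega_j|\le1/\sigma_j\text{ for all }j .$$

**Theorem 4.** *Suppose that Assumption 1 holds, and run Algorithm 1 with $\Lambda=(\log n)^{2^p+1}$.*

1. *For every fixed $\boldsymbol\sigma\in(0,1]^p$, every $\mu$ and every bounded $f$, we have $\mathbb E\|[\hat f_T]-f\|_\mu^2\to0$.*
2. *Let $1\le d\le p$ and $s>0$. Suppose that, for all $\epsilon\le1$, the support of $\mu$ is covered by at most $B\epsilon^{-d}$ cubes of side $\epsilon$. Suppose also that $f$ extends to $\mathbb R^p$ with Hölder norm of order $s$ at most $B$. If all the $\sigma_j$ equal $\sigma\asymp n^{-1/(2s+d)}$, then for $n$ large*
$$\mathbb E\big\|[\hat f_T]-f\big\|_\mu^2\le C\,n^{-2s/(2s+d)}(\log n)^{p(2^p+1)+3}.$$

Part 1 needs neither the smoothness assumption nor the diameter assumption of [2, 3]. Inequality (4) also holds with this value of $\Lambda$, so validation attains the rate of part 2 without knowledge of $s$ or $d$.

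## 3 Extension to bagging and boosting

### 3.1 Random forests

Grow $M$ trees to saturation, each on a subsample of size $a_n$ drawn without replacement, and average their clipped fits. At each step the search may be restricted to a random subset of the variables, redrawn if it offers no admissible split. Each tree is tuned and clipped for the sample size $a_n$.

**Theorem 5.** *For every $M\ge1$, the risk bounds of Theorems 2 and 4 hold for this forest, with $a_n$ in place of $n$. The rates are unchanged if $a_n\asymp n$.*

*Proof.* Each subsample is an i.i.d. sample, and Theorems 2 and 4 hold for any choice among admissible splits. Each tree therefore satisfies the bounds, and so does their average, by convexity. ∎

### 3.2 Gradient boosted trees

As in [3], set $r_0=y$, fit the $k$th tree $S\gamma^{(k)}$ to $r_{k-1}$, and set $r_k=r_{k-1}-S\gamma^{(k)}$. The first tree is grown by Algorithm 1. The later partitions are arbitrary, and all weights are computed from (1) with the same $\boldsymbol\sigma$ and $\lambda$.

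**Theorem 6.** *The risk bounds of Theorems 2 and 4 hold for $\big[\sum_{k\le M}S\gamma^{(k)}\big]$, for any possibly data-dependent $M$ with $1\le M\le1/\lambda$.*

Since $1/\lambda\ge n^{72}$, the number of trees needs essentially no tuning, whereas the consistency theorem for boosting in [3] relies on early stopping.

*Proof.* The appendices prove Theorems 2 and 4 for every estimator $\hat F=S\hat g$ such that
$$\|\hat g\|_\infty\le\|y\|_n/\lambda,\qquad\|y-\hat F\|_n\le\|y-\hat f_T\|_n,\tag{5}$$
where $T$ is the output of Algorithm 1. Comparing $\gamma^{(k)}$ with the zero vector in (1) gives
$$\|r_k\|_n^2+\lambda\|\gamma^{(k)}\|_2^2\le\|r_{k-1}\|_n^2 .$$
The residual norms therefore decrease, and $\sum_k\|\gamma^{(k)}\|_\infty\le\sqrt{M/\lambda}\,\|y\|_n$ by the Cauchy–Schwarz inequality. This proves (5). The case $M=1$ shows that $\hat f_T$ itself satisfies (5). ∎

## 4 Conclusion

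Gaussian smoothing and joint refitting give a tree a strong structural property: once no single split enlarges its numerical span, that span contains all smooth functions up to the resolution of the kernel. Used as a stopping rule, this property makes a greedy PR tree minimax and adaptive at every order of smoothness.

The results have limits. They concern the Gaussian kernel and a fixed dimension, and our constant $A(p)$ grows exponentially with $p$, so the tolerances analyzed here are not practical recommendations. We also leave open whether sampling noise alone can replace the test (2) in the original algorithm.

## Appendix A. Technical lemmas

### A.1 Classical facts

For real $v$ and $\xi$,
$$\phi_\sigma(v-i\xi\sigma^2)=e^{i\xi v+\xi^2\sigma^2/2}\,\phi_\sigma(v).\tag{6}$$
It follows that $Sg$ and $\Phi$ are entire, with
$$|Sg(\mathbf x+i\mathbf t)|\le\|g\|_\infty\exp\Big(\sum_j\frac{t_j^2}{2\sigma_j^2}\Big),\qquad|\Phi(z)|\le e^{(\operatorname{Im}z)^2/2}.\tag{7}$$
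The Gaussian tail bound gives, for $x\in[0,1]$,
$$\int_{\mathbb R\setminus W_j}\phi_{\sigma_j}(u-x)\,du\le\lambda^2 .\tag{8}$$

We also use four standard facts.

**(F1) Chebyshev coefficients** [25, Chapter 8]. Suppose that a function of $k$ variables is holomorphic and bounded by $M$ on a product of Bernstein ellipses with parameters $\rho_j$. Then its Chebyshev coefficient of index $\alpha$ is at most $2^kM\prod_j\rho_j^{-\alpha_j}$ in modulus. The ellipse with parameter $\rho$ around an interval of length $\ell$ lies in $\{|\operatorname{Im}z|\le\rho\ell/4\}$.

**(F2) Markov's inequality.** A polynomial $q$ of degree at most $m$ satisfies $\max|q'|\le(2m^2/\ell)\max|q|$ on an interval of length $\ell$. By duality, this holds for polynomials with values in a normed space.

**(F3) Two-constants theorem** [20, Section 4.3]. There is an absolute constant $\theta\in(0,1/3]$ with the following property. If $G$ is entire, $|G|\le M$ on $\{|z|\le2\}$ and $|G|\le\epsilon\le M$ on $[0,1]$, then $|G|\le\epsilon^\theta M^{1-\theta}$ on $\{|z|\le1\}$.

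**(F4) Lagrange interpolation.** Take $m+1$ equally spaced nodes spanning an interval of length $w$, and a complex point within distance $\varrho$ of all of them. The moduli of the Lagrange basis polynomials at that point sum to at most
$$\Big(\frac{\varrho m}w\Big)^m\sum_{k=0}^m\frac1{k!(m-k)!}\le\Big(\frac{2e\varrho}w\Big)^m .$$

### A.2 A space that nearly contains all PR trees

Let $\ell_j=1/\lceil1/\kappa_j\rceil$, so that $\frac12\min(\kappa_j,1)\le\ell_j\le\min(\kappa_j,1)$. Set
$$\rho_j=4\kappa_j/\ell_j\ge4,\qquad m_j=\lceil(p+2)\Lambda/\log\rho_j\rceil\le C\Lambda .$$
Divide $Q$ into equal cells with sides $\ell_1,\dots,\ell_p$. Let $U$ be the space of functions that are, on each cell, polynomials of degree less than $m_j$ in $x_j$ for every $j$. This space does not depend on the data.

**Lemma 1.** *The dimension $D$ of $U$ is at most $CN$, where $C$ depends only on $p$. For every bounded $g$ there is $q\in U$ with $\|Sg-q\|_Q\le\lambda^2\|g\|_\infty$.*

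*Proof.* We have $D=\prod_jm_j/\ell_j$. If $\kappa_j\le1$, then $m_j/\ell_j\le C\Lambda/\kappa_j\le CN_j$. If $\kappa_j>1$, then $\ell_j=1$ and $\rho_j\ge1+\kappa_j$, so $m_j\le CN_j$.

On the product of ellipses around a cell, (7) gives $|Sg|\le\lambda^{-p/2}\|g\|_\infty$. By (F1), truncating the Chebyshev series on that cell causes an error of at most
$$2^p\lambda^{-p/2}\|g\|_\infty\,(4/3)^p\sum_j\rho_j^{-m_j}\le p\,(8/3)^p\lambda^{p/2+2}\|g\|_\infty\le\lambda^2\|g\|_\infty,$$
where the last step uses $\Lambda\ge4$. ∎

### A.3 Proof of Proposition 1

On $\mathbb R^n$ with the inner product $\langle\cdot,\cdot\rangle_n$, let $\Sigma_T=\lambda I+\sum_{R\in T}\Psi_R\otimes\Psi_R$. Solving the ridge problem (1) gives $|v|_T^2=\langle v,\Sigma_T^{-1}v\rangle_n$.

A split of $R$ with contrast $\Delta=\Psi_{R^-}-\Psi_{R^+}$ changes $\Sigma_T$ into $\Sigma'+\frac12\Delta\otimes\Delta$, where $\Sigma'=\Sigma_T-\frac12\Psi_R\otimes\Psi_R$. We have $|\Psi_R|_T\le1$ and $0\prec\Sigma'\preceq\Sigma_T$. An admissible split therefore multiplies the determinant by at least
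$$\big(1-\tfrac12|\Psi_R|_T^2\big)\big(1+\tfrac12|\Delta|_T^2\big)\ge\tfrac{11}4>e .$$
Hence $K-1\le\log\det(\Sigma_T/\lambda)$ throughout the algorithm.

The map $\gamma\mapsto S\gamma$ has singular values at most 1, because $\|S\gamma\|_n\le\|\gamma\|_\infty\le\|\gamma\|_2$. By Lemma 1, at most $D'=\min(n,D)$ of them exceed $\lambda^2$. Thus $K-1\le D'(\Lambda+1)+K\lambda^3$, which gives $K\le2\Lambda D'$. ∎

### A.4 From candidate thresholds to all thresholds

**Lemma 2.** *If $T$ is saturated, then $|\Psi_{R\cap\{u_j\le t\}}|_T\le6$ for all $R\in T$, all $j$ and all $t\in\mathbb R$.*

*Proof.* Let $v(t)=\Psi_{R\cap\{u_j\le t\}}$, let $I$ be the $j$th side of $R$, and let $J=\bar I\cap W_j$. We repeatedly use the bound $|v|_T\le\lambda^{-1/2}\|v\|_n$. If $J$ is empty or a single point, the claim follows from (8). Otherwise, at each candidate threshold, $v(t)=(\Psi_R+\Delta)/2$ satisfies $|v(t)|_T\le2$.

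Let $m=\lceil\Lambda\rceil$, and divide $J$ into $\lceil4+1/\kappa_j\rceil$ equal pieces. Each piece has length $\ell\le\kappa_j$, and each of its points is within $\ell/(8m^2)$ of a candidate in the same piece. For $t\in\bar I$,
$$v(t)(\mathbf x)=\Big[\Phi\Big(\frac{t-x_j}{\sigma_j}\Big)-\Phi\Big(\frac{\inf I-x_j}{\sigma_j}\Big)\Big]\Psi'(\mathbf x),\tag{9}$$
where $\Psi'\in[0,1]$ is the product of the factors of $\Psi_R$ in the other coordinates.

The right side of (9) is entire in $t$, and it is bounded by $2e^{\Lambda/2}$ when $|\operatorname{Im}t|\le\kappa_j$. Apply (F1) with $\rho=4$ at each design point. On each piece, this gives a vector-valued polynomial $q$ of degree at most $m$ such that
$$\|v(t)-q(t)\|_n\le\tfrac43e^{\Lambda/2}4^{-m}\le\sqrt\lambda .$$
So $|v(t)-q(t)|_T\le1$ on the piece, and $|q|_T\le3$ at its candidates. By (F2), $\max|q|_T\le3+\frac14\max|q|_T$. Hence $|q|_T\le4$ on each piece, and $|v|_T\le5$ on $J$.

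For $t\notin J$, (8) shows that $v(t)$ differs from its value at the nearest endpoint of $J$ by at most $\lambda^2$ on $Q$. ∎

### A.5 Sampling and least squares

**Lemma 3.** *Under Assumptions 2 and 3, for $n$ large, the event*
$$\mathcal E=\{\|q\|_\mu^2\le2\|q\|_n^2\text{ for all }q\in U\}$$
*has probability at least $1-n^{-2}$. On $\mathcal E$, every bounded $g$ satisfies*
$$\|Sg\|_Q\le\sqrt n\,\big(\|Sg\|_n+2\lambda^2\|g\|_\infty\big).$$

*Proof.* Expanding in Legendre polynomials on each cell gives $\|q\|_Q^2\le\Gamma\|q\|_\mu^2$ for $q\in U$, where
$$\Gamma=b\prod_jm_j^2/\ell_j\le C\Lambda^pN\le Cn/\log^2n .$$
The matrix Chernoff inequality [26], in the form of [7, Theorem 1], gives $\mathbb P(\mathcal E^c)\le2D\exp(-c'n/\Gamma)$ for an absolute constant $c'>0$. This is at most $n^{-2}$ for $n$ large.

On $\mathcal E$ we have $\|q\|_Q^2\le2\Gamma\|q\|_n^2\le n\|q\|_n^2$, for real or complex $q\in U$. Apply this to the approximation of $Sg$ given by Lemma 1. ∎

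**Lemma 4.** *Let $V$ be a fixed finite-dimensional space of real functions, and let $q^*\in V$ be fixed. Suppose that, on an event $\mathcal A$, a random $\hat q\in V$ satisfies $\|y-\hat q\|_n^2\le\|y-q^*\|_n^2+\eta$ for a random $\eta\ge0$. Then*
$$\mathbb E\big[\|\hat q-q^*\|_n^2\,\mathbf 1_{\mathcal A}\big]\le4\|f-q^*\|_\mu^2+4\tilde\sigma^2\,\frac{\dim V}n+2\,\mathbb E\eta .$$

*Proof.* Let $\Pi$ be the empirical orthogonal projection onto $V$. On $\mathcal A$, expanding the square gives
$$\|\hat q-q^*\|_n^2\le2\langle\Pi(y-q^*),\hat q-q^*\rangle_n+\eta .$$
Hence $\|\hat q-q^*\|_n^2\le4\|\Pi(y-q^*)\|_n^2+2\eta$. Given the design, the mean of $\|\Pi(y-q^*)\|_n^2$ is at most $\|f-q^*\|_n^2+\tilde\sigma^2\dim V/n$. ∎

## Appendix B. Proof of Theorem 1

With $\theta$ from (F3), set
$$a_j=(\theta/2)^j,\qquad a=a_p\le\tfrac16,\qquad\delta=\sqrt{\frac a{3p+2}},\qquad A=\frac{12p}a,\qquad L=e^{\delta^2\Lambda}.$$
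Then $\delta\le1/2$ and $L^{3p+2}=\lambda^{-a}$. Assumption 3 gives $L\ge n$. We work on the event $\mathcal E$ of Lemma 3, and we fix a saturated tree $T$ with $K\le n$ leaves.

### B.1 Adding one coordinate at a time

Suppose first that $|\omega_j|\le\Omega_j:=\delta\ell_j/\sigma_j^2$ for all $j$. Let $E_j(\mathbf x)=\exp(i\sum_{k\le j}\omega_kx_k)$. We construct $\gamma^0,\dots,\gamma^p\in\mathbb C^T$ such that
$$\|\gamma^j\|_1\le L^{3j+1},\qquad\|S\gamma^j-E_j\|_Q\le\lambda^{a_j}.\tag{10}$$
The constant vector $\gamma^0=1$ satisfies (10). Given $\gamma^{j-1}$, define
$$g(\mathbf u)=e^{\omega_j^2\sigma_j^2/2}\,e^{i\omega_ju_j}\,\gamma^{j-1}(\mathbf u).$$
Since $\ell_j\le\kappa_j$, the first factor is at most $L^{1/2}$.

**Step 1: $Sg$ is close to $E_j$.** Let $\mathbf e_j$ be the $j$th basis vector. By (6),
$$Sg(\mathbf x)=e^{i\omega_jx_j}\,(S\gamma^{j-1})(\mathbf x+i\omega_j\sigma_j^2\mathbf e_j).$$
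Fix $\mathbf x\in Q$ and consider the entire function
$$G(z)=(S\gamma^{j-1})(\mathbf x\pm\delta\ell_jz\,\mathbf e_j)-E_{j-1}(\mathbf x).$$
As $\delta\ell_j\le1/2$, we can choose the sign so that the argument stays in $Q$ for $z\in[0,1]$. The function $E_{j-1}$ does not depend on $x_j$, so (10) gives $|G|\le\lambda^{a_{j-1}}$ on $[0,1]$. By (7),
$$|G(z)|\le1+L^{3j-2}e^{2\delta^2\Lambda}\le L^{3j+1}\qquad\text{for }|z|\le2 .$$
The point $\mathbf x+i\omega_j\sigma_j^2\mathbf e_j$ corresponds to some $z$ with $|z|\le1$. Since $\theta a_{j-1}=2a_j$, (F3) yields
$$\|Sg-E_j\|_Q\le L^{3j+1}\lambda^{2a_j}.\tag{11}$$

**Step 2: the norm $|Sg|_T$ is controlled.** Let $\chi$ be the continuous function that equals $e^{i\omega_ju}$ on $W_j$ and is constant on each side of $W_j$. Then
$$\chi(u)=\chi(+\infty)-\int_{W_j}\mathbf 1_{\{u\le t\}}\,\chi'(t)\,dt .$$
Lemma 2 and the triangle inequality give
$$\big|S\big(\gamma^{j-1}\chi(u_j)\big)\big|_T\le\|\gamma^{j-1}\|_1\big(1+6|\omega_j||W_j|\big).$$
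By (8), replacing $\chi(u_j)$ with $e^{i\omega_ju_j}$ adds at most $2\lambda^{3/2}\|\gamma^{j-1}\|_1$ to this bound. Moreover, $\ell_j\le\min(\kappa_j,1)$ implies
$$|\omega_j||W_j|\le\frac{\ell_j(1+4\kappa_j)}{\sigma_j^2}\le\frac{5\Lambda}{\kappa_j}\le5N_j\le5n .$$
For $n$ large we conclude that
$$|Sg|_T\le32\,n\,L^{1/2}L^{3j-2}\le L^{3j}.$$

**Step 3: return to the leaves.** Let $\gamma^j$ be the minimizer in (1) for $v=Sg$. By Step 2,
$$\|\gamma^j\|_2\le L^{3j},\qquad\|S(\gamma^j-g)\|_n\le\sqrt\lambda\,L^{3j}.$$
The first bound gives $\|\gamma^j\|_1\le\sqrt K\,L^{3j}\le L^{3j+1}$ and $\|\gamma^j-g\|_\infty\le2L^{3j}$. Lemma 3 then gives
$$\|S(\gamma^j-g)\|_Q\le\sqrt n\,L^{3j}(\sqrt\lambda+4\lambda^2)\le L^{3j+1}\sqrt\lambda .$$
Combine this with (11), and use $2a_j\le1/2$ and $a\le a_j$:
$$\|S\gamma^j-E_j\|_Q\le2L^{3j+1}\lambda^{2a_j}\le\lambda^{2a_j-a}\le\lambda^{a_j}.$$
This proves (10). Taking $j=p$, every $e_{\boldsymbol\omega}$ with $|\omega_j|\le\Omega_j$ for all $j$ is within $\lambda^a$ of some $S\gamma$ with $\|\gamma\|_1\le\lambda^{-a}$.

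### B.2 Reaching the frequencies $cN_j$

Set $c_0=a/(4p)\le\delta$ and $c=c_0/(2e^2)$, and let $|\omega_j|\le cN_j$ for all $j$. If $\kappa_j\le1$, then
$$\Omega_j\ge\frac{\delta\Lambda}{2\kappa_j}\ge\frac{\delta\log2}2\,N_j\ge cN_j .$$
So any coordinate with $|\omega_j|>\Omega_j$ has $\kappa_j>1$ and $\Omega_j=\delta\Lambda/\kappa_j^2$.

For such a coordinate, let $m=\lfloor c_0N_j\rfloor$. Interpolate $\xi\mapsto e^{i\xi x_j}$ at $m+1$ equally spaced nodes spanning $[-\Omega_j,\Omega_j]$, and evaluate at $\omega_j$, which is within $2cN_j$ of every node. All derivatives in $\xi$ are bounded by 1, so the error is at most
$$\frac{(2cN_j)^{m+1}}{(m+1)!}\le e^{-(m+1)}\le e^{-c_0A\log n}=n^{-3}.$$
By (F4), the interpolation weights have moduli summing to at most
$$\Big(\frac{c_0N_j}{e\,\Omega_j}\Big)^m=\Big(\frac{c_0\kappa_j^2}{e\delta\log(1+\kappa_j)}\Big)^m\le\kappa_j^{2m}\le e^{2c_0\Lambda}=\lambda^{-a/(2p)}.$$

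Multiply these approximations over the coordinates concerned. Then $e_{\boldsymbol\omega}$ is within $(1+n^{-3})^p-1$ of a combination of the exponentials of Section B.1, with total weight at most $\lambda^{-a/2}$. The same combination of their weight vectors gives $\gamma$ with $\|\gamma\|_1\le\lambda^{-3a/2}\le\lambda^{-1/4}$ and, for $n$ large,
$$\|S\gamma-e_{\boldsymbol\omega}\|_Q\le\lambda^{a/2}+(1+n^{-3})^p-1\le n^{-2}.\qquad∎$$

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Theorem 2

Let $\hat F$ satisfy (5). By Lemma 1 there is a real $\hat q\in U$ with $\|\hat F-\hat q\|_Q\le\lambda\|y\|_n$. Since $\|y-\hat f_T\|_n\le\|y\|_n$,
$$\|y-\hat q\|_n^2\le\|y-\hat f_T\|_n^2+3\lambda\|y\|_n^2 .\tag{12}$$

Let $F$ be the extension of $f$, and let $h$ be the real function obtained by restricting $\mathcal FF$ to $\prod_j[-cN_j,cN_j]$. By Plancherel's identity and Assumption 2,
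$$\|f-h\|_\mu^2\le C\sum_jN_j^{-2s_j}.$$
By the Cauchy–Schwarz inequality, $h=\int e_{\boldsymbol\omega}\,d\nu(\boldsymbol\omega)$ for a measure $\nu$ on that box, of total variation at most $C\sqrt N\le\sqrt n$.

The functions that admit an approximation as in Theorem 1 form a closed, absolutely convex subset of $C(Q)$. On $\mathcal E$ there is therefore a real $\gamma^*\in\mathbb R^T$ with
$$\|S\gamma^*-h\|_Q\le n^{-3/2},\qquad\|\gamma^*\|_1\le\sqrt n\,\lambda^{-1/4}.$$
This has two consequences.

First, by Lemma 1, $h$ is within $1/n$ of $U$ in the norm $\|\cdot\|_Q$. This distance is not random, so we can fix a deterministic $q^*\in U$ with $\|h-q^*\|_Q\le1/n$.

Second, the definition of $\hat\gamma$ gives, on $\mathcal E$,
$$\|y-\hat f_T\|_n^2\le\|y-S\gamma^*\|_n^2+\lambda\|\gamma^*\|_2^2\le\big(\|y-q^*\|_n+2/n\big)^2+n\sqrt\lambda .$$
Together with (12), this is the hypothesis of Lemma 4 on $\mathcal E$, with $\mathbb E\eta\le C/n$. Lemma 4 and the definition of $\mathcal E$ yield
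$$\mathbb E\big[\|\hat q-q^*\|_\mu^2\,\mathbf 1_{\mathcal E}\big]\le C\Big(\sum_jN_j^{-2s_j}+\frac Nn\Big).$$
By the triangle inequality, the same bound holds for $\mathbb E[\|\hat F-f\|_\mu^2\mathbf 1_{\mathcal E}]$. Clipping does not increase the error once $\log n\ge B$, and $\mathcal E^c$ then contributes at most $4n^{-2}\log^2n$. This proves (3).

In both cases of the theorem, $N_j\asymp n^{\bar s/(s_j(2\bar s+p))}$ and $N\asymp n^{p/(2\bar s+p)}$. In the first case $\Lambda=A\log n$. In the second, $\Lambda^pN\asymp n^{2p/(2s+p)}\log^pn$ with $2p<2s+p$. So Assumption 3 holds for $n$ large, and (3) gives the stated rate. The number of leaves follows from Proposition 1. ∎

### C.2 Proof of Theorem 3

We use the hold-out inequality [10, Theorem 7.1], conditionally on the training sample. It states that, if the responses and the candidates are bounded by $\tau$, the selected candidate has expected squared $L^2(\mu)$ error at most
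$$2\min_{g\in\mathcal G}\|g-f\|_\mu^2+C\tau^2\,\frac{1+\log|\mathcal G|}n .$$
Replace each validation noise $\varepsilon$ with $\varepsilon\mathbf 1_{\{|\varepsilon|\le\log n\}}$. By symmetry, the regression function is unchanged. For $n$ large, the validation sample is unchanged outside an event of probability at most $n^{-2}$. We may then take $\tau=2\log n$. Proposition 1 gives $|\mathcal G|\le2n\Lambda(1+\log_2n)^p$, and (4) follows.

Since $\bar s/(s_j(2\bar s+p))\in(0,1)$, the grid contains a bandwidth as in the first case of Theorem 2 for $n$ large. The corresponding saturated tree belongs to $\mathcal G$, which proves the second claim. ∎

## Appendix D. Proofs for an arbitrary design

Without Assumption 2, an error that is small at the design points need not be small on $Q$. We therefore apply the imaginary translation to the threshold instead of the covariate.

### D.1 Proof of Proposition 2

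For $r\in\mathbb C^n$, define
$$|r|_*^2=\lambda\|r\|_n^2+\sum_{R\in T}|\langle r,\Psi_R\rangle_n|^2 .$$
By (1) and the Cauchy–Schwarz inequality, $|\langle r,v\rangle_n|\le|r|_*|v|_T$.

**Claim.** *Let $n$ be large and $(18\log n)^2\le L\le\Lambda/2$. If $\|r\|_n\le1$, $|r|_*\le e^{-L}$ and $|\xi|\le1/\sigma_j$, then $|re^{i\xi x_j}|_*\le e^{-\sqrt L/3}$.*

Write $\sigma=\sigma_j$ and $m=\lfloor\sqrt L/2\rfloor\ge2$. Fix a leaf $R$, with $I$, $J$ and $\Psi'$ as in the proof of Lemma 2. Then
$$\langle re^{i\xi x_j},\Psi_R\rangle_n=\int_I\big\langle r,\;e^{i\xi x_j}\phi_\sigma(u-x_j)\Psi'\big\rangle_n\,du .\tag{13}$$
By (8), the integral over $I\setminus J$ is at most $\lambda^2$ in modulus. If $|J|<e^{-m}\sigma$, the integral over $J$ is at most $e^{-m}$.

Suppose now that $|J|\ge e^{-m}\sigma$, and consider the entire function
$$G(z)=\big\langle r,\;\Phi\big((z-x_j)/\sigma\big)\Psi'\big\rangle_n .$$
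By (6), the integrand in (13) equals $e^{i\xi u-\xi^2\sigma^2/2}\,G'(u+i\xi\sigma^2)$. By (9) and Lemma 2, $|G(t)-G(u)|\le12e^{-L}$ for all $t,u\in J$.

Fix $u\in J$ and a subinterval of $J$ of length $e^{-m}\sigma$ containing $u$. Interpolate $G-G(u)$ at $m+1$ equally spaced nodes spanning this subinterval. For $|z-u|\le2\sigma$, (F4) bounds the interpolant by
$$12e^{-L}(6e^{m+1})^m\le12e^{3m-3m^2}\le12e^{-m}.$$
For the remainder, use Hermite's contour formula [25, Chapter 11] on the circle $|\zeta-u|=10\sigma$, where $|G|\le e^{50}$ by (7). Each node is within $3\sigma$ of $z$ and at least $9\sigma$ from the circle. The remainder is therefore at most $C3^{-m}$.

Thus $|G(z)-G(u)|\le Ce^{-m}$ for $|z-u|\le2\sigma$. Since $|\xi|\sigma^2\le\sigma$, Cauchy's estimate gives
$$|G'(u+i\xi\sigma^2)|\le Ce^{-m}/\sigma .$$
We have $|J|/\sigma\le n+4\sqrt\Lambda\le2n$. So in all cases (13) is at most $\lambda^2+Cne^{-m}$ in modulus. There are at most $n^2$ leaves, and hence
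$$|re^{i\xi x_j}|_*\le\sqrt\lambda+n\big(\lambda^2+Cne^{-m}\big)\le Cn^2e^{-\sqrt L/2}\le e^{-\sqrt L/3}.$$
This proves the claim.

The normal equations for $\hat\gamma$ are
$$\langle y-\hat f_T,\Psi_R\rangle_n=\lambda\hat\gamma_R\qquad(R\in T).\tag{14}$$
They give
$$|y-\hat f_T|_*^2=\lambda\big(\|y-\hat f_T\|_n^2+\lambda\|\hat\gamma\|_2^2\big)\le\lambda\|y\|_n^2 .$$
We may assume $y\neq0$. Then $r=(y-\hat f_T)/\|y\|_n$ satisfies $\|r\|_n\le1$ and $|r|_*\le e^{-L_0}$, where $L_0=\Lambda/2$.

Set $L_j=\sqrt{L_{j-1}}/3$. Then
$$L_p=\tfrac19(9\Lambda/2)^{2^{-p}}\ge\tfrac19(\log n)^{1+2^{-p}},$$
which exceeds $\max(6,k+1)\log n$ for $n$ large. In particular $\sqrt{L_{j-1}}=3L_j\ge18\log n$ for $1\le j\le p$. We can therefore apply the claim once for each coordinate, and we obtain $|re_{\boldsymbol\omega}|_*\le n^{-k-1}$. Finally, $\sum_R\Psi_R=1$, so
$$|\langle r,e_{\boldsymbol\omega}\rangle_n|\le\sqrt K\,|re_{\boldsymbol\omega}|_*\le n^{-k}.\qquad∎$$

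### D.2 Proof of Theorem 4

By Proposition 1, the tree has at most $2n\Lambda\le n^2$ leaves. Let $h=\int e_{\boldsymbol\omega}\,d\nu$ be a deterministic real function, where $\nu$ is supported in $\prod_j[-1/\sigma_j,1/\sigma_j]$ and has total variation at most $n^{p+1}$.

By (14), $\langle y-\hat f_T,\hat f_T\rangle_n\ge0$. Expanding $\|y-h\|_n^2$ around $\hat f_T$ and applying Proposition 2 with $k=p+2$ gives
$$\|y-\hat f_T\|_n^2\le\|y-h\|_n^2+2|\langle y-\hat f_T,h\rangle_n|\le\|y-h\|_n^2+2\|y\|_n/n .$$

Let $\hat F$ satisfy (5), and take $\hat q\in U$ as in (12), which did not use Assumptions 2 and 3. Let $V$ be the span of $U$ and $h$, restricted to the cells of positive $\mu$-measure. Lemma 4 with $q^*=h$ gives
$$\mathbb E\|\hat q-f\|_n^2\le C\big(\|f-h\|_\mu^2+\dim V/n\big).$$
For any fixed linear space $V$ and any $f$ bounded by the clipping level $\log n$, one has [10, Theorem 11.2 and the proof of Theorem 11.3]
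$$\mathbb E\sup_{q\in V}\Big(\big\|[q]-f\big\|_\mu-2\big\|[q]-f\big\|_n\Big)_+^2\le C\,(1+\dim V)\,\frac{\log^3n}n .$$
Since $\|\hat F-\hat q\|_Q\le\lambda\|y\|_n$, we obtain
$$\mathbb E\big\|[\hat F]-f\big\|_\mu^2\le C\Big(\|f-h\|_\mu^2+\dim V\,\frac{\log^3n}n\Big),\tag{15}$$
with $C$ independent of $h$.

**Part 1.** For $n$ large there is a single cell, so $\dim V\le C\Lambda^p$. The $e_{\boldsymbol\omega}$ with $\boldsymbol\omega\in[-1,1]^p$ span a dense subspace of $C(Q)$. Indeed, a measure on $Q$ that annihilates them has an entire Fourier transform that vanishes on a real box, so the measure is zero. We can therefore fix $h$ with $\|f-h\|_\mu$ arbitrarily small, and then let $n\to\infty$ in (15).

**Part 2.** The cells have side at least $\sigma/2$, so at most $C\sigma^{-d}$ of them meet the support of $\mu$. Hence $\dim V\le C\sigma^{-d}\Lambda^p$.

Multiply the extension of $f$ by a smooth, compactly supported cutoff equal to 1 on $Q$. Let $h$ be the convolution of this product with $\sigma^{-p}\psi(\cdot/\sigma)$, where $\int\psi=1$ and $\mathcal F\psi$ is smooth, real, even, constant near 0 and supported in $[-1,1]^p$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|f-h\|_Q\le C\sigma^s$. The associated measure $\nu$ has total variation at most $C\sigma^{-p}\le n^{p+1}$. Inequality (15) now gives
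$$\mathbb E\big\|[\hat F]-f\big\|_\mu^2\le C\Big(\sigma^{2s}+\frac{\sigma^{-d}\Lambda^p\log^3n}n\Big),$$
which is the stated bound when $\sigma\asymp n^{-1/(2s+d)}$. ∎
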